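\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\hw}{\widehat{\omega}}
\newcommand{\hc}{\widehat{c}^{\,\mathrm{TS}}}
\newcommand{\hJ}{\widehat{J}^{\,\mathrm{TS}}}

\title{A short consistency proof for two-stage biomarker combination\\ based on the Youden index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diagnostic rule built from several biomarkers needs both combination coefficients and a cutoff point. Sun, Li and Zhou estimate the coefficients by maximizing a smoothed area under the ROC curve (AUC), and the cutoff by maximizing the empirical Youden index. Their consistency theorem rests on a cited result for the first stage. We give a short, self-contained proof for both stages. Once the data are fixed, both criteria can be written in terms of one random draw from each sample, and a single application of Slutsky's lemma gives their limits. No uniform law of large numbers over the coefficients, U-statistic theory or bound on the smoothing error is needed. We assume a monotone single index model, a compact parameter space, an everywhere positive conditional density for the first biomarker, a well-separated optimal cutoff and a vanishing bandwidth. The estimated Youden index is then strongly consistent. So are the coefficients and the cutoff, provided the biomarkers are not confined to an affine hyperplane. The case of an informative, conditionally independent imperfect reference test follows from the same theorem, with the limiting index multiplied by an explicit factor.
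\end{abstract}

\noindent\textbf{Keywords:} Youden index; linear combination; strong consistency; imperfect reference test

\section{Introduction}\label{s:intro}

Diagnosis often draws on several measurements from the same patient. A common practice is to form a weighted sum of them and to declare disease when the sum exceeds a cutoff. The Youden index \cite{youden}, the largest value of sensitivity plus specificity minus one over all cutoffs, measures how well such a score can do. When the weights, the cutoff and the index are all estimated from one sample, a basic requirement is that the estimates converge to their targets.

Pepe et al.\ \cite{pepe} chose the weights by maximizing the empirical AUC, which is a case of the maximum rank correlation estimator of Han \cite{han}. Ma and Huang \cite{ma} smoothed this criterion and studied the resulting estimator. Yin and Tian \cite{yin} took the Youden index itself as the objective. For a single biomarker, Hsieh and Turnbull \cite{hsieh} developed the large-sample theory of the empirical cutoff and index.

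Sun, Li and Zhou \cite{sun} proposed a two-stage method, with a smoothed AUC for the weights and the empirical Youden index for the cutoff. Their main result, Theorem 1 of \cite{sun}, states that the estimated cutoff and index converge in probability under a single index model and regularity conditions. Its proof starts from consistency of the weights, which is quoted from \cite{ma}. A complete proof has to deal with a criterion that is a sum over dependent pairs, a kernel that becomes discontinuous in the limit, and a second stage that reuses the data of the first.

In this article, we show that one elementary observation handles these three matters together. Fix the data, draw one diseased and one healthy subject from the sample, and add a small normal error to the difference of their scores. The smoothed AUC is the probability that the result is positive, and the second-stage criterion is the difference of the distribution functions of the two scores. Slutsky's lemma therefore gives the limits of both criteria along every convergent sequence of weights. Together with a short identification argument, this proves the theorem of \cite{sun} and the lemma quoted there, with almost sure convergence. We use the assumptions of \cite{sun}, listed in Section \ref{s:asym}. For the weights and the cutoff, the words ``linear subspace'' in their support condition must be understood in the affine sense, since those two conclusions are otherwise false (Remark \ref{r:support}). For the index we need no such condition.

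Section \ref{s:prelim} fixes notation and reviews earlier arguments. Section \ref{s:main} states the theorem and the two lemmas behind it, Section \ref{s:imperfect} treats an imperfect reference test, and Section \ref{s:disc} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{s:prelim}

\subsection{Notations}\label{s:notation}

Let $T=(T_1,\ldots,T_p)$ be the biomarker vector, with support $S_T$. Let $D\in\{0,1\}$ be the disease status, with $\pi=\PP(D=1)\in(0,1)$. Coefficient vectors range over $\Omega=\{1\}\times\Theta$, where $\Theta\subset\RR^{p-1}$. Throughout we assume the single index model
\begin{equation}\label{model}
\PP(D=1\mid T)=H(\omega_0'T),\qquad \omega_0\in\Omega,
\end{equation}
where $H$ is nondecreasing and not constant. It need not be continuous or strictly increasing.

Let $T^1$ and $T^0$ be independent, with $T^d$ distributed as $T$ given $D=d$. Write $F_{d\omega}$ for the distribution function of $\omega'T^d$, and put
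\[
\AUC(\omega)=\PP(\omega'T^1>\omega'T^0),\qquad
G_\omega=F_{0\omega}-F_{1\omega},\qquad
J_\omega=\sup_c G_\omega(c).
\]
Thus $J_\omega$ is the Youden index of the score $\omega'T$.

We observe $T^1_1,\ldots,T^1_{n_1}$ from diseased subjects and $T^0_1,\ldots,T^0_{n_0}$ from healthy subjects, with $n=n_1+n_0$. These may be the initial terms of two i.i.d.\ sequences of copies of $T^1$ and $T^0$, with $\min(n_1,n_0)\to\infty$. They may also come from splitting the first $n$ of a sequence of i.i.d.\ copies of $(T,D)$ by disease status. No condition is placed on $n_1/n_0$.

Convergence in distribution is denoted by $\Rightarrow$. Besides the strong law of large numbers for indicators, we use two textbook facts \cite[Lemmas 2.8 and 2.11]{vdv}.
\begin{itemize}
\item \emph{Slutsky's lemma.} If random vectors $V_n\Rightarrow V$, constant vectors $b_n\to b$, and random variables $\xi_n\to_P0$, then $b_n'V_n+\xi_n\Rightarrow b'V$.
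\item \emph{P\'olya's lemma.} If real random variables converge in distribution to a limit without atoms, then their distribution functions converge uniformly.
\end{itemize}

\subsection{Existing methods}\label{s:existing}

\subsubsection{Arguments based on uniform convergence}

Consistency of rank correlation estimators is customarily derived from a uniform law of large numbers for the pairwise criterion \cite{han,sherman}. With smoothing, that law must be extended to a kernel that changes with $n$. Zhang et al.\ \cite{zhang} proceed in this way for a smoothed rank correlation, and Meisner et al.\ \cite{meisner} prove a uniform law for smoothed true and false positive rates under Lipschitz conditions. Such laws are usually obtained from Vapnik--Chervonenkis theory, or from a covering of the parameter space combined with a law of large numbers for U-statistics.

The second stage then needs its own argument. Sun et al.\ \cite{sun} compare the empirical distribution functions of the estimated and the true score at a fixed cutoff, and apply the Glivenko--Cantelli theorem to the latter. The comparison must also be made uniform in the cutoff. Lemma \ref{l:limit} below replaces the uniform law, the treatment of smoothing and this comparison.

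\subsubsection{Arguments based on weak convergence}

The ingredients of our proof are classical. Almost sure weak convergence of empirical distributions is due in general form to Varadarajan \cite{varadarajan}, and Ranga Rao \cite{rao} studied its relation to uniform convergence. Dupa\v{c}ov\'a and Wets \cite{dupacova} derived consistency of optimizers from weak convergence; see B\"ucher et al.\ \cite{bucher} for recent argmax theorems that avoid uniform convergence. Writing a smoothed rank criterion as an average over a normal perturbation is familiar from induced smoothing \cite{brown,zhang}.

Lemma \ref{l:ident} is a version of Han's identification result \cite{han}, and we prove it through the optimal pairwise ranking rule, as in Cl\'emen\c{c}on et al.\ \cite{clemencon}. The last step, from a well-separated maximum to the cutoff, is the standard one and appears in \cite{hsieh,sun}. Our contribution is the reduction of all the sampling theory for the two stages to one use of Slutsky's lemma.

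\section{The two-stage method}\label{s:main}

In this section, we recall the estimators of \cite{sun} and state their consistency.

\subsection{Estimation}\label{s:est}

Let $\Phi$ be the standard normal distribution function and $h_n>0$ a bandwidth. The first stage takes $\hw$ to be any maximizer over $\Omega$ of
\begin{equation}\label{stage1}
\widehat A_n(\omega)=\frac1{n_1n_0}\sum_{i=1}^{n_1}\sum_{j=1}^{n_0}
\Phi\left(\frac{\omega'T_i^1-\omega'T_j^0}{h_n}\right).
\end{equation}
The second stage uses the empirical version of $G_\omega$,
\[
\widehat G_{n,\omega}(c)=\frac1{n_0}\sum_{j=1}^{n_0}\mathbb I(\omega'T_j^0\le c)
-\frac1{n_1}\sum_{i=1}^{n_1}\mathbb I(\omega'T_i^1\le c).
\]
This function takes finitely many values, so the set $M_n$ of maximizers of $\widehat G_{n,\hw}$ is not empty. The cutoff and the index are estimated by
\begin{equation}\label{stage2}
\hc\in[\inf M_n,\ \sup M_n]\cap\RR,\qquad \hJ=\widehat G_{n,\hw}(\hc).
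\end{equation}
Any measurable choice of $\hw$ and $\hc$ is allowed. This covers the median, minimum and maximum rules of \cite{sun}, even when the point they return does not itself belong to $M_n$.

\subsection{Asymptotic properties}\label{s:asym}

We use the following conditions.
\begin{itemize}
\item[(A1)] $\Theta$ is compact.
\item[(A2)] Given $(T_2,\ldots,T_p)$, the biomarker $T_1$ has a density that is positive on all of $\RR$.
\item[(S)] No affine hyperplane of $\RR^p$ contains $S_T$.
\item[(B)] There is a point $c_0$ with $\sup_{|c-c_0|>\delta}G_{\omega_0}(c)<G_{\omega_0}(c_0)$ for every $\delta>0$.
\end{itemize}
Conditions (A2) and (S) are the two halves of condition (A2) of \cite{sun}. Their (A1) also asks that the true parameter be interior to $\Theta$, which we do not need. Condition (B) is theirs, and it gives $J_{\omega_0}=G_{\omega_0}(c_0)$.

The first lemma concerns the population and the second concerns the sample.

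\begin{lemma}\label{l:ident}
Suppose model \eqref{model} and (A2) hold. If $\omega\in\Omega$ and $\AUC(\omega)\ge\AUC(\omega_0)$, then $x\mapsto(\omega-\omega_0)'x$ is constant on $S_T$.
\end{lemma}

\begin{lemma}\label{l:limit}
Suppose (A2) holds and $h_n\to0$ almost surely. There is an event of probability one on which, for every sequence $\omega_n\to\omega$ in $\Omega$,
\[
\widehat A_n(\omega_n)\to\AUC(\omega)
\qquad\text{and}\qquad
\sup_c\bigl|\widehat G_{n,\omega_n}(c)-G_\omega(c)\bigr|\to0 .
\]
On the same event, this also holds along every subsequence of sample sizes.
\end{lemma}

The event does not depend on the sequence $\omega_n$, so the lemma applies to coefficients computed from the data.

\begin{theorem}\label{t:main}
Suppose model \eqref{model}, (A1) and (A2) hold, and $h_n\to0$ almost surely. Then the following limits hold almost surely, and hence in probability, as $n\to\infty$:
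\begin{itemize}
\item[(i)] under (S), $\hw\to\omega_0$;
\item[(ii)] under (S) and (B), $\hc\to c_0$;
\item[(iii)] under (B), $\hJ\to J_{\omega_0}$.
\end{itemize}
\end{theorem}

Part (i) gives Lemma 1 of \cite{sun}, and parts (ii) and (iii) give their Theorem 1. Both lemmas and the theorem are proved in Appendix \ref{app1}.

\begin{remark}\label{r:support}
In \cite{sun}, $S_T$ is required to lie in no proper linear subspace. If affine subspaces are meant, this is (S). Suppose instead that only subspaces through the origin are meant, and consider any model that satisfies the conditions of \cite{sun} but not (S). Then $b'T=k$ almost surely for some $b\ne0$ and $k\ne0$, and $b_1=0$ by (A2). For all small $t$, the coefficients $\omega_0+tb$ and the link $H(\cdot-tk)$ satisfy the same conditions and give the same law of $(T,D)$, while the optimal cutoff becomes $c_0+tk$. No estimator of the coefficients or of the cutoff can be consistent for all these $t$. An example is $T_1\sim N(0,1)$, $T_2\equiv1$, $\Theta=[-1,1]$, $\omega_0=(1,0)$ and $H=\Phi$, for which $G_{\omega_0}=2\Phi(1-\Phi)$. Thus (S) excludes only models in which the targets of (i) and (ii) are not identified. Part (iii) holds under either reading.
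\end{remark}

\section{When the reference test is imperfect}\label{s:imperfect}

Suppose now that $D$ is unobserved and that subjects are grouped by a binary reference test $R$ with $0<\PP(R=1)<1$. Write $\mathrm{ppv}=\PP(D=1\mid R=1)$ and $\mathrm{npv}=\PP(D=0\mid R=0)$. We adopt the two assumptions of \cite{sun}.

\begin{assumption}\label{as1}
$\kappa=\mathrm{ppv}+\mathrm{npv}-1$ is positive.
\end{assumption}

\begin{assumption}\label{as2}
$T$ and $R$ are conditionally independent given $D$.
\end{assumption}

\subsection{Estimation}

The data are sampled as in Section \ref{s:notation}, with $R$ in place of $D$. Let $\breve\omega$, $\breve c$ and $\breve J$ be the estimators of Section \ref{s:est} computed from the groups $R=1$ and $R=0$.

\subsection{Asymptotic properties}

The pair $(T,R)$ again follows a single index model with coefficients $\omega_0$, so Theorem \ref{t:main} applies to it directly.

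\begin{theorem}\label{t:imperfect}
Suppose model \eqref{model}, (A1), (A2) and Assumptions \ref{as1} and \ref{as2} hold, and $h_n\to0$ almost surely. Then, almost surely, $\breve\omega\to\omega_0$ under (S), $\breve c\to c_0$ under (S) and (B), and $\breve J/\kappa\to J_{\omega_0}$ under (B).
\end{theorem}

The proof is in Appendix \ref{app2}. This gives Theorems 2 and 3 of \cite{sun}, with one correction. In the arXiv version, Theorem 3 multiplies $\breve J$ by $\kappa$. It should be divided by $\kappa$, in agreement with the population identity (11) of that paper.

\section{Discussion}\label{s:disc}

Under the conditions of Theorem \ref{t:main}, consistency of the two-stage method comes down to two facts. The true score always picks the riskier of two subjects, and the two empirical distributions converge weakly. The data enter the proof only through the second fact, which is why no moment condition, bandwidth rate or balance between the groups appears.

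The proof is unchanged if $\Phi$ is replaced by another continuous distribution function, such as the sigmoid of \cite{ma}. It is also unchanged if $\hw\in\Omega$ only satisfies $\widehat A_n(\hw)\ge\widehat A_n(\omega_0)-o(1)$ almost surely. On the other hand, it uses compactness of $\Theta$ and gives no rate of convergence. It therefore says nothing about the coverage of confidence intervals for the Youden index.

\appendix

\section{Proof of Theorem \ref{t:main}}\label{app1}

Every $\omega\in\Omega$ has first coordinate $1$, so $\omega'T$ has no atoms by (A2). The same is then true of $\omega'T^1$, of $\omega'T^0$ and, by independence, of their difference. In particular, $G_\omega$ is continuous.

\begin{proof}[Proof of Lemma \ref{l:ident}]
Draw two independent subjects from the population and pick the one with the larger score $\omega'T$; ties have probability zero. The picked subject is diseased exactly when both are diseased, or when only one is and that one has the larger score. This has probability
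\[
\pi^2+2\pi(1-\pi)\AUC(\omega).
\]
By conditioning on the two biomarker vectors, the same probability is the expected risk $H(\omega_0'T)$ of the picked subject. Since $H$ is nondecreasing, $\omega_0$ always picks a subject whose risk is the maximum of the two. Hence $\AUC(\omega)\ge\AUC(\omega_0)$ implies that $\omega$ almost surely does so too.

Suppose that $(\omega-\omega_0)'(y-x)=3\gamma>0$ for some $x,y\in S_T$. Take $r$ strictly between two values of $H$ and let $a=\inf\{t:H(t)>r\}$, so that $H(s)<H(t)$ whenever $s<a<t$. Changing the first coordinates of $x$ and $y$ keeps them in $S_T$, by (A2). It also leaves $\gamma$ unchanged, because $\omega-\omega_0$ has first coordinate $0$. We may therefore arrange that $\omega_0'x=a+\gamma$ and $\omega_0'y=a-\gamma$. Then $\omega'(y-x)=\gamma$, and so
\[
\omega_0'y<a<\omega_0'x,\qquad \omega'y>\omega'x .
\]
These inequalities persist on a neighborhood of $(x,y)$, which has positive probability since $x,y\in S_T$. There $\omega$ picks the subject of strictly smaller risk, a contradiction.
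\end{proof}

\begin{proof}[Proof of Lemma \ref{l:limit}]
By the strong law, almost surely the $p$-variate empirical distribution functions of the two groups converge to those of $T^1$ and $T^0$ at every point of $\mathbb Q^p$. Fix a data sequence for which this holds and $h_n\to0$.

On an auxiliary probability space with measure $\PP^*$, draw independently $X_n$ uniformly from the diseased sample, $Y_n$ uniformly from the healthy sample, and $Z$ from $\Phi$. The distribution function of $(X_n,Y_n)$ is the product of the two empirical ones. It converges to that of $(T^1,T^0)$ at rational points, and so, by monotonicity, at all continuity points. Thus $(X_n,Y_n)\Rightarrow(T^1,T^0)$. If $\omega_n\to\omega$, along the full sequence or a subsequence, Slutsky's lemma gives
\[
\omega_n'X_n\Rightarrow\omega'T^1,\qquad
\omega_n'Y_n\Rightarrow\omega'T^0,\qquad
\omega_n'(X_n-Y_n)-h_nZ\Rightarrow\omega'(T^1-T^0).
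\]
The three limits have no atoms, so the distribution functions converge uniformly by P\'olya's lemma. Both claims follow, because
\begin{align*}
\widehat A_n(\omega_n)&=\PP^*\{\omega_n'(X_n-Y_n)-h_nZ>0\},\\
\widehat G_{n,\omega_n}(c)&=\PP^*(\omega_n'Y_n\le c)-\PP^*(\omega_n'X_n\le c).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Fix a data sequence in the event of Lemma \ref{l:limit}. By (A1), every subsequence has a further subsequence along which $\hw$ converges to some $\omega\in\Omega$. It suffices to prove the stated limits along this further subsequence.

By Lemma \ref{l:limit}, the inequality $\widehat A_n(\hw)\ge\widehat A_n(\omega_0)$ gives $\AUC(\omega)\ge\AUC(\omega_0)$ in the limit. By Lemma \ref{l:ident}, there is a constant $k$ with $\omega'x=\omega_0'x+k$ on $S_T$. Under (S) this forces $\omega=\omega_0$ and $k=0$, which proves (i).

Now assume (B), with or without (S). Since $G_\omega(c)=G_{\omega_0}(c-k)$, Lemma \ref{l:limit} gives
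\[
\rho_n=\sup_c\bigl|\widehat G_{n,\hw}(c)-G_{\omega_0}(c-k)\bigr|\to0 .
\]
Every $c\in M_n$ satisfies
\[
G_{\omega_0}(c-k)\ \ge\ \widehat G_{n,\hw}(c)-\rho_n\ \ge\ \widehat G_{n,\hw}(c_0+k)-\rho_n\ \ge\ G_{\omega_0}(c_0)-2\rho_n .
\]
By (B), for each $\delta>0$ the interval $[c_0+k-\delta,\ c_0+k+\delta]$ eventually contains $M_n$, and hence $\hc$. So $\hc\to c_0+k$, which proves (ii), as $k=0$ under (S). Finally, continuity of $G_{\omega_0}$ gives
\[
|\hJ-J_{\omega_0}|\le\rho_n+\bigl|G_{\omega_0}(\hc-k)-G_{\omega_0}(c_0)\bigr|\to0,
\]
which proves (iii).
\end{proof}

\section{Proof of Theorem \ref{t:imperfect}}\label{app2}

Put $\alpha=\PP(R=1\mid D=0)$ and $\beta=\PP(R=1\mid D=1)-\alpha$. Since $D$ and $R$ are binary,
\[
\beta\operatorname{Var}(D)=\operatorname{Cov}(D,R)=\kappa\operatorname{Var}(R),
\]
so $\beta>0$ by Assumption \ref{as1}. By Assumption \ref{as2},
\[
\PP(R=1\mid T)=\alpha+\beta H(\omega_0'T).
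\]
Hence $(T,R)$ satisfies \eqref{model} with the same $\omega_0$. Conditions (A1), (A2) and (S) do not involve the labels. As observed in \cite{sun}, Assumption \ref{as2} also gives
\begin{align*}
\PP(\omega_0'T\le c\mid R=0)&=\mathrm{npv}\,F_{0\omega_0}(c)+(1-\mathrm{npv})F_{1\omega_0}(c),\\
\PP(\omega_0'T\le c\mid R=1)&=(1-\mathrm{ppv})F_{0\omega_0}(c)+\mathrm{ppv}\,F_{1\omega_0}(c),
\end{align*}
whose difference is $\kappa G_{\omega_0}(c)$. So the Youden index for $(T,R)$ is $\kappa J_{\omega_0}$. Condition (B) for $(T,R)$, which is condition (C) of \cite{sun}, is equivalent to (B) for $(T,D)$ with the same $c_0$. Theorem \ref{t:main}, applied to $(T,R)$, now gives all three limits. \qed

\end{document}
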